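# An Optimal Low-Rank Preconditioner for the Conjugate Gradient Method with Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rank-$k$ update of the identity best preconditions the conjugate gradient method when only $\ell$ iterations are allowed. Diouane, Gürol, Mouhtal and Orban answered this question for updates that are diagonal in the eigenbasis of the matrix, where the optimum removes $k$ eigenvalues from the error. We extend their objective to all symmetric positive-definite rank-$k$ updates and solve the resulting problem exactly. The optimum removes up to $k$ eigenvalues from each of the $\ell$ gaps delimited by the roots of the residual polynomial, hence up to $k\ell$ in total, with the same storage and cost per iteration. For $\ell\ge2$, its error is strictly below the spectral optimum whenever the latter is nonzero. The matching lower bound is a weighted Eckart–Young inequality for polynomials with real roots. We also determine the rank-$k$ update with the smallest worst-case error over all right-hand sides.

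## 1. Introduction

Let a large symmetric positive-definite (SPD) system $Ax=b$ be solved by the preconditioned conjugate gradient (PCG) method [15], with the iteration stopped after $\ell$ steps. When $A$ is accessible only through products, a convenient preconditioner is the identity plus a matrix of small rank $k$.

Spectral limited memory preconditioners [11] and Nyström preconditioners [10] have this form. Optimal low-rank corrections have been studied for the condition number [10, 13] and for a Bregman divergence [3]. Neither criterion involves $\ell$. Augmented block CG can match such preconditioners implicitly, at the price of several products with $A$ per step [4].

Diouane, Gürol, Mouhtal and Orban [5] minimize the energy norm of the error at iteration $\ell$ over *spectral* preconditioners, that is, those diagonal in the eigenbasis of $A$. Their main theorem shows that it is optimal to send $k$ eigenvalues to one root of the residual polynomial. Later work treats perturbed matrices [6] and rounding errors [7], again with $k$ eigenpairs and one cluster.

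Our goal is to remove the restriction to spectral preconditioners. The $\ell$ roots of the residual polynomial cut the real line into $\ell$ gaps, if the two unbounded pieces count as one. A spectral preconditioner removes $k$ eigenvalues in total. We show that a general update of the same rank can remove $k$ eigenvalues *per gap*, and that no update does better.

The construction rests on a classical inverse eigenvalue formula of Löwner [14, 17]; see [18] for the spectra attainable with a given rank. Moving several eigenvalues with one rank-one factor has also been proposed for GMRES [16]. The main difficulty is the lower bound. Interlacing does not suffice, because a general update rotates the eigenvectors and so redistributes the initial error over the spectrum. We control this effect with operator monotone functions, building on Uchiyama [19].

Section 2 recalls the result of [5]. Section 3 constructs the preconditioner, proves it optimal, and gives a practical variant. Section 4 treats worst-case right-hand sides. Costs and examples are discussed in Section 5, and Section 6 concludes. Proofs are deferred to the appendices.

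### Notation

We write $A=S\Lambda S^\top$, where $S=[s_1\ \cdots\ s_n]$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. The solution is $x^*$ and the initial residual is $r_0=b-Ax_0$. We set
$$\eta_i=s_i^\top r_0,\qquad w_i=\eta_i^2/\lambda_i,\qquad W=\operatorname{diag}(w_1,\dots,w_n).$$
The complement of $\pi\subseteq\{1,\dots,n\}$ is $\bar\pi$. For symmetric $X$, we denote by $X_T$ the principal submatrix indexed by $T$, and by $\nu(X)$ the number of negative eigenvalues. The entrywise product is $\circ$ and the semidefinite order is $\preceq$. A maximum over the empty set is zero.

Throughout, $1\le k<n$, $\ell\ge1$, and arithmetic is exact.

## 2. Background

### 2.1. The error of PCG

Let $\mathcal F_k$ be the set of SPD matrices $F$ with $\operatorname{rank}(F-I_n)\le k$. For $F\in\mathcal F_k$, the matrix
$$B_F=\Lambda^{1/2}S^\top FS\Lambda^{1/2}$$
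is SPD, is similar to $FA$, and satisfies $\operatorname{rank}(B_F-\Lambda)\le k$.

Let $\mathbb P_\ell(0)$ be the set of real polynomials $p$ of degree at most $\ell$ with $p(0)=1$. Starting from a residual $r$, the squared energy norm of the error after $\ell$ steps of PCG is
$$e_\ell(F,r)=\min_{p\in\mathbb P_\ell(0)}\|p(FA)A^{-1}r\|_A^2=\min_{p\in\mathbb P_\ell(0)}\|p(B_F)\Lambda^{-1/2}S^\top r\|_2^2. \tag{2.1}$$
In particular, the $\ell$-th iterate $\hat x_\ell(F)$ satisfies $\|x^*-\hat x_\ell(F)\|_A^2=e_\ell(F,r_0)$. Greenbaum [12] showed that
$$\max_{r_0\ne0}\frac{\|x^*-\hat x_\ell(F)\|_A}{\|x^*-x_0\|_A}=\min_{p\in\mathbb P_\ell(0)}\|p(B_F)\|_2. \tag{2.2}$$

Let $\Theta_\ell$ be the set of vectors $\theta$ with $\theta_1\ge\dots\ge\theta_\ell>0$, and put $p_\theta(x)=\prod_{j=1}^\ell(1-x/\theta_j)$. The following standard observation lets us restrict attention to these polynomials.

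**Lemma 2.1.** *For every $p\in\mathbb P_\ell(0)$ and every compact interval $J\subset(0,\infty)$, there is $\theta\in\Theta_\ell$ with entries in $J$ such that $|p_\theta|\le|p|$ on $J$.*

### 2.2. The best spectral preconditioner

A spectral preconditioner is a matrix $F=I_n+SDS^\top\in\mathcal F_k$ with $D$ diagonal. The main theorem of [5] states that the least value of $\|x^*-\hat x_\ell(F)\|_A^2$ in this class, assumed positive, is
$$E^{\rm sp}_{k,\ell}=\min_{|\pi|\le k}\ \min_{p\in\mathbb P_\ell(0)}\ \sum_{i\in\bar\pi}w_i\,p(\lambda_i)^2. \tag{2.3}$$
It is attained by $I_n+\sum_{i\in\pi}(\vartheta/\lambda_i-1)s_is_i^\top$, where $(\pi,p)$ is a minimizer and $\vartheta$ is a root of $p$.

## 3. A multi-cluster preconditioner

The *gaps* of $\theta\in\Theta_\ell$ are
$$G_0=\mathbb R\setminus[\theta_\ell,\theta_1],\qquad G_j=(\theta_{j+1},\theta_j)\quad(1\le j<\ell).$$
Let $T_j=\{i:\lambda_i\in G_j\}$. We call $(\theta,\pi)$ *admissible* if
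$$\pi\subseteq T_0\cup\dots\cup T_{\ell-1}\qquad\text{and}\qquad|\pi\cap T_j|\le k\quad\text{for all }j.$$
The set of admissible pairs is $\mathcal A_{k,\ell}$.

Given such a pair, split $\pi$ into $k$ possibly empty sets $\pi^1,\dots,\pi^k$, each with at most one index from each $T_j$. Any such splitting will do. For each $m$, choose a sign $\varepsilon_m$ and targets $\mu_i$, $i\in\pi^m$, as follows.

*Case 1.* If $\lambda_i>\theta_\ell$ for all $i\in\pi^m$, let $\varepsilon_m=-1$ and let $\mu_i$ be the largest $\theta_j$ below $\lambda_i$.

*Case 2.* Otherwise $\lambda_i<\theta_1$ for all $i\in\pi^m$, because $\pi^m$ has only one index in $T_0$. Let $\varepsilon_m=1$ and let $\mu_i$ be the smallest $\theta_j$ above $\lambda_i$.

Define
$$F(\theta,\pi)=I_n+\sum_{m=1}^k\varepsilon_mz_mz_m^\top,\qquad z_m=\sum_{i\in\pi^m}\Bigg(\frac{|\mu_i-\lambda_i|}{\lambda_i}\prod_{h\in\pi^m\setminus\{i\}}\frac{\lambda_i-\mu_h}{\lambda_i-\lambda_h}\Bigg)^{1/2}s_i. \tag{3.1}$$
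When $\pi^m=\{i\}$, the $m$-th term is $(\mu_i/\lambda_i-1)s_is_i^\top$, as in [5]. In general $z_m$ combines up to $\ell$ eigenvectors. The next theorem describes the effect of (3.1).

**Theorem 3.1.** *Let $(\theta,\pi)\in\mathcal A_{k,\ell}$. Then $F=F(\theta,\pi)$ is well defined and belongs to $\mathcal F_k$. The eigenvalues of $FA$ are $\mu_i$ for $i\in\pi$ and $\lambda_i$ for $i\in\bar\pi$. The matrix $p_\theta(B_F)$ is diagonal, with entries $0$ on $\pi$ and $p_\theta(\lambda_i)$ on $\bar\pi$. For every $r$,*
$$\min_{p\in\mathbb P_\ell(0)}\sum_{i\in\bar\pi}\frac{(s_i^\top r)^2}{\lambda_i}p(\lambda_i)^2\ \le\ e_\ell(F,r)\ \le\ \sum_{i\in\bar\pi}\frac{(s_i^\top r)^2}{\lambda_i}p_\theta(\lambda_i)^2. \tag{3.2}$$

### 3.1. An optimal choice for $F$

Minimizing $e_\ell(F,r_0)$ over $\mathcal F_k$ for a single $r_0\neq0$ is a degenerate problem. Indeed, let $v=\gamma A^{-1}r_0-r_0$ with $\gamma>\lambda_1$. Then $F=I_n+vv^\top/(v^\top r_0)$ satisfies $Fr_0=\gamma A^{-1}r_0$, so it simply stores the solution.

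This cannot happen in [5], because the error of a spectral preconditioner depends on $r_0$ only through the numbers $\eta_i^2$. The same preconditioner and the same polynomial serve all $2^n$ residuals $\sum_i\pm\eta_is_i$. We keep this property by averaging over the signs:
$$\mathcal E_\ell(F)=\min_{p\in\mathbb P_\ell(0)}\ 2^{-n}\sum_{\pm}\Big\|p(FA)A^{-1}\sum_i\pm\eta_is_i\Big\|_A^2=\min_{p\in\mathbb P_\ell(0)}\operatorname{tr}\big(Wp(B_F)^2\big). \tag{3.3}$$
This is the mean squared error of PCG applied to these systems stacked into one block-diagonal system. For every spectral $F$, it equals $\|x^*-\hat x_\ell(F)\|_A^2$. Thus
$$\min_{F\in\mathcal F_k}\ \mathcal E_\ell(F) \tag{3.4}$$
extends the problem of [5] to all SPD rank-$k$ updates. Section 4 considers criteria in which each residual has its own polynomial.

Although $p_\theta(B)-p_\theta(\Lambda)$ can have rank $k\ell$, the following lemma shows that only $k$ directions can be gained within one gap.

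**Lemma 3.2.** *Let $\theta\in\Theta_\ell$, let $B$ be symmetric with $\operatorname{rank}(B-\Lambda)\le k$, and let $T=T_j$ be nonempty. There is a positive semidefinite matrix $C$ with unit diagonal such that*
$$\nu\big(C\circ[p_\theta(B)^2]_T-p_\theta(\Lambda_T)^2\big)\le k.$$

It yields a lower bound for each fixed polynomial.

**Theorem 3.3.** *Let $\theta\in\Theta_\ell$ and let $w_1,\dots,w_n\ge0$ be arbitrary. Form $\pi$ by selecting, in each $T_j$, the $\min(k,|T_j|)$ indices with the largest values of $w_ip_\theta(\lambda_i)^2$. Then every symmetric $B$ with $\operatorname{rank}(B-\Lambda)\le k$ satisfies*
$$\operatorname{tr}\big(Wp_\theta(B)^2\big)\ge\sum_{i\in\bar\pi}w_ip_\theta(\lambda_i)^2,\qquad\|p_\theta(B)W^{1/2}\|_2^2\ge\max_{i\in\bar\pi}w_ip_\theta(\lambda_i)^2.$$

By Theorem 3.1, both bounds are attained. For $\ell=1$ they follow from the Eckart–Young theorem. We can now state the main result.

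**Theorem 3.4.** *The minimum*
$$E^*_{k,\ell}=\min_{(\theta,\pi)\in\mathcal A_{k,\ell}}\ \sum_{i\in\bar\pi}w_i\,p_\theta(\lambda_i)^2 \tag{3.5}$$
*is attained. For any minimizer $(\theta^*,\pi^*)$, the preconditioner $F^*=F(\theta^*,\pi^*)$ solves (3.4). Moreover,*
$$\|x^*-\hat x_\ell(F^*)\|_A^2=\mathcal E_\ell(F^*)=E^*_{k,\ell}=\min_{p\in\mathbb P_\ell(0)}\sum_{i\in\bar\pi^*}w_i\,p(\lambda_i)^2. \tag{3.6}$$

The left side of (3.6) is the error of ordinary PCG on the given system. The right side is the error of CG with all eigenvectors indexed by $\pi^*$ deflated, and there can be $k\ell$ of them. The next corollary compares this error with (2.3).

**Corollary 3.5.**

1. *We have $E^{\rm sp}_{k\ell,\ell}\le E^*_{k,\ell}\le E^{\rm sp}_{k,\ell}$. In particular, the preconditioner of [5] solves (3.4) when $\ell=1$.*
2. *If $\ell\ge2$ and $E^{\rm sp}_{k,\ell}>0$, then every spectral $F\in\mathcal F_k$ satisfies*
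$$\|x^*-\hat x_\ell(F^*)\|_A<\|x^*-\hat x_\ell(F)\|_A.$$
3. *Suppose that the $\lambda_i$ are distinct and all $\eta_i\ne0$. Then $E^*_{k,\ell}=0$ if and only if $\ell\ge n/(k+1)$, whereas $E^{\rm sp}_{k,\ell}=0$ if and only if $\ell\ge n-k$.*

Hence no constant bounds the gain over [5]. The threshold $n/(k+1)$ agrees with Farrell's bound on the number of distinct eigenvalues after a rank-$k$ perturbation [9].

### 3.2. A practical choice for $(\theta,\pi)$

Like (2.3), problem (3.5) requires the whole spectrum. A simpler choice, independent of $r_0$, keeps every $(k+1)$-th leading eigenvalue and moves the others onto these.

**Proposition 3.6.** *Let $m\ge1$ with $m(k+1)\le n$. Set $\theta_j=\lambda_{j(k+1)}$ for $1\le j\le m$, and $\pi=\{i:\lambda_i>\theta_m,\ p_\theta(\lambda_i)\ne0\}$. Then $(\theta,\pi)\in\mathcal A_{k,m}$. For all $r_0$, all $\ell$ and all $1\le j\le\min(m,\ell)$, the preconditioner $F_m=F(\theta,\pi)$ satisfies*
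$$\|x^*-\hat x_\ell(F_m)\|_A\le2\left(\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1}\right)^{\ell-j+1}\|x^*-x_0\|_A,\qquad\kappa_j=\frac{\lambda_{j(k+1)}}{\lambda_n}.$$

The matrix $F_1$ is the spectral preconditioner with cluster $\lambda_{k+1}$. For it, the same argument gives $\lambda_{k+j}$ in place of $\lambda_{j(k+1)}$.

## 4. On worst-case right-hand sides

In this section PCG runs separately on each right-hand side, so its polynomial adapts to the residual.

### 4.1. Arbitrary residuals

When nothing is known about $r_0$, the optimal preconditioner again has the form (3.1).

**Theorem 4.1.** *We have*
$$\min_{F\in\mathcal F_k}\ \max_{r_0\ne0}\ \frac{\|x^*-\hat x_\ell(F)\|_A}{\|x^*-x_0\|_A}=\min_{(\theta,\pi)\in\mathcal A_{k,\ell}}\ \max_{i\in\bar\pi}|p_\theta(\lambda_i)|.$$
*The minimum on the right is attained, and $F(\theta,\pi)$ is optimal for any minimizer $(\theta,\pi)$.*

### 4.2. Residuals with bounded components

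Let $\mathcal R=\{r:|s_i^\top r|\le|\eta_i|\text{ for all }i\}$. On this set, no rank-$k$ update improves the worst-case energy norm of $F^*$ by more than a factor $\sqrt6(\ell+1)$, regardless of $n$, $k$ and $A$.

**Theorem 4.2.** *For every $F\in\mathcal F_k$,*
$$\sup_{r\in\mathcal R}e_\ell(F^*,r)=E^*_{k,\ell}\le6(\ell+1)^2\sup_{r\in\mathcal R}e_\ell(F,r).$$

By Corollary 3.5(3), spectral preconditioners admit no such guarantee.

## 5. Cost and examples

### 5.1. Computational complexity

Storing and applying (3.1) costs $\mathcal O(kn)$, as for a spectral preconditioner of rank $k$. The setup is more expensive, since it uses up to $k\ell$ eigenpairs. These can be discarded once the vectors $z_m$ are formed. Keeping all of them in a spectral preconditioner would multiply the storage and application cost by up to $\ell$.

### 5.2. Two examples

Let $A=\operatorname{diag}(4,3,2,1)$, $k=1$, $\theta=(3,1)$ and $\pi=\{1,3\}$. Then $F=I_4-zz^\top$ with $z=(\sqrt{3/8},0,1/2,0)^\top$, and $FA$ has eigenvalues $3,3,1,1$. PCG solves every system in two steps. Any spectral update of rank one leaves at least three distinct eigenvalues.

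Next take the test matrix of [5], with $n=10^6$ and
$$\lambda_i=1+\frac{n-i}{n-1}(10^6-1)\,0.75^{\,i-1},$$
and let $k=30$ and $\ell=4$. Since $\lambda_{124}\le1+4.3\cdot10^{-10}$, Proposition 3.6 with $j=m=4$ bounds the relative error by $2.2\cdot10^{-10}$ for every right-hand side.

A spectral preconditioner of rank 30 leaves five of $\lambda_1,\dots,\lambda_{35}$ unchanged. As $\lambda_{i+1}/\lambda_i\le0.76$ for $i\le34$, the Lagrange basis polynomials on these five nodes have modulus at most $0.24^{-4}$ at zero. Every $p\in\mathbb P_4(0)$ therefore has modulus at least $0.24^4/5$ at one of the nodes. By (2.2), the worst-case relative error exceeds $6\cdot10^{-4}$.

These figures are bounds in exact arithmetic, not results of floating-point runs.

## 6. Conclusion and perspectives

With a budget of $\ell$ iterations, a rank-$k$ update can remove $k$ eigenvalues from each of $\ell$ gaps. This rule gives the exact optimum over all SPD rank-$k$ updates, both for the extension (3.3) of the criterion of [5] and for the worst-case error.

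We do not know whether the factor $6(\ell+1)^2$ in Theorem 4.2 can be replaced by one. The effects of inexact eigenpairs and rounding errors, studied for one cluster in [6, 7], also remain to be analyzed for (3.1).

## Appendix A. Proofs

**Proof of Lemma 2.1.** Write $p(x)=\prod_{j=1}^\ell(1-a_jx)$ with $a_j\in\mathbb C$, possibly zero. Let $1/\theta_j$ be the projection of $a_j$ onto the segment $\{1/x:x\in J\}$. For $x\in J$, this replacement does not increase $|1-a_jx|=x\,|1/x-a_j|$. Finally, sort the $\theta_j$. ∎

**Proof of Theorem 3.1.** Fix $m$. The closed intervals with endpoints $\lambda_i$ and $\mu_i$, $i\in\pi^m$, are pairwise disjoint. Hence every ratio in (3.1) is positive.

The matrix $B_F$ is block diagonal with respect to $\bar\pi,\pi^1,\dots,\pi^k$. Its block on $\bar\pi$ is $\Lambda_{\bar\pi}$. Its block on $\pi^m$ is $\Lambda_{\pi^m}+\varepsilon_muu^\top$, where $u_i=\sqrt{\lambda_i}\,s_i^\top z_m$. With all indices ranging over $\pi^m$,
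$$\varepsilon_mu_i^2=-\frac{\prod_h(\lambda_i-\mu_h)}{\prod_{h\ne i}(\lambda_i-\lambda_h)}.$$
The characteristic polynomial of this block is
$$\prod_h(x-\lambda_h)-\varepsilon_m\sum_iu_i^2\prod_{h\ne i}(x-\lambda_h).$$
It agrees with $\prod_h(x-\mu_h)$ at the $|\pi^m|$ distinct points $\lambda_i$. Both polynomials are monic of degree $|\pi^m|$, so they are equal.

Thus the symmetric matrix $B_F$ has the stated eigenvalues. They are positive, so $F$ is SPD. Each $\mu_i$ is a root of $p_\theta$, so $p_\theta$ annihilates the blocks on $\pi^1,\dots,\pi^k$. Taking $p=p_\theta$ in (2.1) gives the upper bound in (3.2). Discarding those blocks gives the lower bound. ∎

**Proof of Lemma 3.2.** Put $f=p_\theta^2$ and $V=B-\Lambda$. It suffices to find $L\succeq0$ with positive diagonal such that
$$\nu\big(L\circ([f(B)]_T-f(\Lambda_T))\big)\le k. \tag{A.1}$$
The lemma then follows by a diagonal congruence, with $C_{ih}=L_{ih}/\sqrt{L_{ii}L_{hh}}$. We use Proposition B.1 and the facts (L1)–(L3) stated in Appendix B.

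*Case 1: the unbounded gap.* Write $T=T^+\cup T^-$, where $\lambda_i>\theta_1$ on $T^+$ and $\lambda_i<\theta_\ell$ on $T^-$. Let $\psi$ be as in Proposition B.1(b). We have $x\le\psi(f(x))$ for all real $x$, with equality for $x\ge\theta_1$. Hence $B\preceq\psi(f(B))$.

Set $Y=[f(B)]_{T^+}$ and $Y_0=f(\Lambda_{T^+})$. Let $L^+$ be the Loewner matrix of $\psi$ at the diagonal entries of $Y_0$. It is positive semidefinite with positive diagonal. By (L2), (L3) and the tangent inequality for a concave map,
$$B_{T^+}\preceq\psi(Y)\preceq\psi(Y_0)+L^+\circ(Y-Y_0).$$
Since $\psi(Y_0)=\Lambda_{T^+}$, we obtain $L^+\circ(Y-Y_0)\succeq V_{T^+}$. The left side therefore has at most $\nu(V)$ negative eigenvalues.

The same argument applied to $-B$, $-\Lambda$ and $f(-x)$ gives a matrix $L^-$ for $T^-$, with the bound $\nu(-V)$. As $\nu(V)+\nu(-V)\le k$, the block-diagonal matrix $L=L^+\oplus L^-$ satisfies (A.1).

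*Case 2: a bounded gap $G=(\theta_{j+1},\theta_j)$.* Rescale $f$ so that $\max_Gf=1$, which does not affect (A.1). Let $\varphi$ be as in Proposition B.1(a), and let $\sigma\ne0$ be its measure in (L1). For $i,h\in T$, put
$$\xi_i=\varphi^{-1}(\lambda_i),\qquad L_{ih}=\int\frac{d\sigma(t)}{(1-t\xi_i)(1-t\xi_h)},\qquad M_{ih}=(1-\xi_i\xi_h)L_{ih}.$$
Then $L$ is a Gram matrix with positive diagonal, and $M_{ii}=f(\lambda_i)L_{ii}$. We claim that, for all $x\in\mathbb R$ and $c\in\mathbb R^T$,
$$\sum_ic_i\lambda_i=x\sum_ic_i\quad\Longrightarrow\quad f(x)\,c^\top Lc\ge c^\top Mc. \tag{A.2}$$

To prove this, set
$$c_0=\sum_ic_i,\qquad\alpha(t)=\sum_i\frac{c_i}{1-t\xi_i},\qquad\beta(t)=\sum_i\frac{c_i\xi_i}{1-t\xi_i}.$$
Then $\alpha=c_0+t\beta$, and
$$c^\top Lc=\int\alpha^2\,d\sigma,\qquad c^\top Mc=\int(\alpha^2-\beta^2)\,d\sigma.$$
For $\xi\in(-1,1)$, let $\delta(t)=\beta(t)-c_0\xi/(1-t\xi)$. Substitution gives
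$$\beta-\xi\alpha=(1-t\xi)\delta,\qquad\beta+\xi\alpha=(1+t\xi)\delta+\frac{2c_0\xi}{1-t\xi}.$$
Multiplying these identities, we get
$$\beta^2-\xi^2\alpha^2=(1-t^2\xi^2)\delta^2+2c_0\xi\delta\ \ge\ 2c_0\xi\delta.$$
By (L1) and the hypothesis of (A.2),
$$\int\delta\,d\sigma=\sum_ic_i\big(\lambda_i-\varphi(0)\big)-c_0\big(\varphi(\xi)-\varphi(0)\big)=c_0\big(x-\varphi(\xi)\big).$$
Integration therefore yields
$$(1-\xi^2)\,c^\top Lc-c^\top Mc\ \ge\ 2c_0^2\,\xi\,\big(x-\varphi(\xi)\big). \tag{A.3}$$
If $x\in G$, take $\xi=\varphi^{-1}(x)$, and (A.3) becomes (A.2). If $x\ge\theta_j$, let $\xi\uparrow1$. If $x\le\theta_{j+1}$, let $\xi\downarrow-1$. In both limits the right side of (A.3) is nonnegative, so $c^\top Mc\le0\le f(x)\,c^\top Lc$. This proves the claim.

Now let $K$ be the space of vectors $y\in\mathbb R^n$ supported on $T$ with $Vy=0$. Its dimension is at least $|T|-k$. Let $(\chi_q,v_q)$, $1\le q\le n$, be orthonormal eigenpairs of $B$. For $y\in K$, define $c^q\in\mathbb R^T$ by $c^q_i=y_i(v_q)_i$. Then
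$$\sum_ic_i^q\lambda_i=v_q^\top\Lambda y=v_q^\top By=\chi_q\sum_ic^q_i.$$
Apply (A.2) with $x=\chi_q$ and sum over $q$. Since $\sum_qf(\chi_q)v_qv_q^\top=f(B)$ and $\sum_qv_qv_q^\top=I_n$, we obtain
$$\sum_{i,h\in T}L_{ih}f(B)_{ih}\,y_iy_h\ \ge\ \sum_{i\in T}M_{ii}y_i^2=\sum_{i\in T}L_{ii}f(\lambda_i)y_i^2.$$
The matrix in (A.1) is thus positive semidefinite on a subspace of codimension at most $k$, which proves (A.1). ∎

**Proof of Theorem 3.3.** Let $H=W^{1/2}p_\theta(B)^2W^{1/2}\succeq0$ and $D=Wp_\theta(\Lambda)^2$. Fix a nonempty $T=T_j$ and take $C$ from Lemma 3.2. The matrix
$$C\circ H_T-D_T=W_T^{1/2}\big(C\circ[p_\theta(B)^2]_T-p_\theta(\Lambda_T)^2\big)W_T^{1/2}$$
has at most $k$ negative eigenvalues. By Weyl's inequality, for $h\le|T|-k$, the $h$-th largest eigenvalue of $C\circ H_T$ is at least the $(h+k)$-th largest diagonal entry of $D_T$. All its eigenvalues are nonnegative by the Schur product theorem. Therefore
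$$\operatorname{tr}H_T=\operatorname{tr}(C\circ H_T)\ge\sum_{i\in T\setminus\pi}D_{ii},\qquad\|C\circ H_T\|_2\ge\max_{i\in T\setminus\pi}D_{ii}.$$
Indices outside all the $T_j$ satisfy $H_{ii}\ge0=D_{ii}$. Summing over the gaps gives the trace bound. The norm bound follows because $C\circ(\|H\|_2I-H_T)\succeq0$ implies $\|C\circ H_T\|_2\le\|H\|_2$. ∎

**Proof of Theorem 3.4.** *Existence.* For $\lambda_i$ that is not a root, the index of its gap is determined by the signs of the differences $\lambda_i-\theta_j$.

Given an admissible pair, project each $\theta_j$ onto $[\lambda_n,\lambda_1]$, and delete from $\pi$ the indices whose eigenvalues have become roots. The remaining indices keep their signs, so the new pair is admissible. As in Lemma 2.1, no $|p_\theta(\lambda_i)|$ increases, and the deleted indices contribute zero.

Hence there is a minimizing sequence in which $\pi$ is constant and $\theta$ converges in $[\lambda_n,\lambda_1]^\ell$. Performing the same deletion at the limit gives an admissible minimizer.

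*Optimality.* Let $F\in\mathcal F_k$. By Lemma 2.1, applied to an interval containing the spectrum of $B_F$, the minimum in (3.3) is attained at some $p_\theta$. Theorem 3.3 then gives $\mathcal E_\ell(F)\ge E^*_{k,\ell}$. Conversely, Theorem 3.1 gives
$$\mathcal E_\ell(F^*)\le\operatorname{tr}\big(Wp_{\theta^*}(B_{F^*})^2\big)=E^*_{k,\ell}.$$

*The error for $r_0$.* Let $Q(p)=\sum_{i\in\bar\pi^*}w_ip(\lambda_i)^2$ and $p^*=p_{\theta^*}$. By (3.2), it remains to show that $p^*$ minimizes $Q$ on $\mathbb P_\ell(0)$. We may assume $Q(p^*)>0$. The pair $(\theta,\pi^*)$ is admissible for all $\theta\in\Theta_\ell$ near $\theta^*$, so $Q(p_\theta)\ge Q(p^*)$ for such $\theta$.

Suppose that $p^*$ has a multiple root $\vartheta$. For $\epsilon>0$, the polynomial
$$p^\epsilon(x)=\frac{p^*(x)}{(x-\vartheta)^2}\big((x-\vartheta)^2-\epsilon x\big)$$
belongs to $\mathbb P_\ell(0)$ and has $\ell$ positive roots, which tend to those of $p^*$ as $\epsilon\to0$. But
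$$\frac{d}{d\epsilon}Q(p^\epsilon)\Big|_{\epsilon=0}=-2\sum_{i\in\bar\pi^*,\ \lambda_i\ne\vartheta}\frac{w_i\lambda_i\,p^*(\lambda_i)^2}{(\lambda_i-\vartheta)^2}<0,$$
a contradiction.

The roots of $p^*$ are therefore simple. Every nearby element of $\mathbb P_\ell(0)$ then equals $p_\theta$ for some $\theta$ near $\theta^*$. So $p^*$ is a local minimizer of the convex function $Q$, and hence a global one. ∎

**Proof of Corollary 3.5.** (1) The first inequality holds because admissible sets have at most $k\ell$ elements. By Lemma 2.1, (2.3) has a minimizer $(\pi,p_\theta)$. Delete from $\pi$ the indices with $p_\theta(\lambda_i)=0$. This leaves the value unchanged and makes $(\theta,\pi)$ admissible, which gives the second inequality.

(2) Take the pair just constructed. Since $\ell\ge2$, the function
$$\frac{x\,p_\theta(x)}{(x-\theta_1)(x-\theta_\ell)}$$
is a polynomial of degree $\ell-1$ that vanishes at zero. Stationarity of (2.3) in this direction gives
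$$\sum_i\frac{w_i\lambda_i\,p_\theta(\lambda_i)^2}{(\lambda_i-\theta_1)(\lambda_i-\theta_\ell)}=0,$$
where the sum runs over the $i\in\bar\pi$ with $w_ip_\theta(\lambda_i)^2>0$.

The sum is nonempty, so it has terms of both signs. A positive term comes from $G_0$ and a negative term from a bounded gap. As $|\pi|\le k$, one of these two gaps contains fewer than $k$ indices of $\pi$. Adding the corresponding index to $\pi$ preserves admissibility and strictly lowers the value. Thus $E^*_{k,\ell}<E^{\rm sp}_{k,\ell}$, and (3.6) gives the assertion.

(3) A value of zero requires $|\bar\pi|\le\ell$. This forces $n\le k\ell+\ell$ in (3.5), and $n\le k+\ell$ in (2.3). The latter condition is clearly sufficient. If $n\le\ell(k+1)$, take $\theta_j=\lambda_{\min(j(k+1),n)}$. Each gap then contains at most $k$ eigenvalues, so $\pi=\bigcup_jT_j$ is admissible and has value zero. ∎

**Proof of Proposition 3.6.** At most $k$ eigenvalues lie above $\theta_1$, and at most $k$ lie strictly between two consecutive $\theta_j$. Hence the pair is admissible. By Theorem 3.1, the spectrum of $F_mA$ lies in $\{\theta_1,\dots,\theta_{j-1}\}\cup[\lambda_n,\theta_j]$.

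In (2.1), use the product of $\prod_{h<j}(1-x/\theta_h)$ and the Chebyshev polynomial of degree $\ell-j+1$ for $[\lambda_n,\theta_j]$, normalized at zero. If this interval is a point, use $1-x/\theta_j$ as the second factor. The first factor vanishes at $\theta_1,\dots,\theta_{j-1}$ and has modulus at most one on the interval. The classical Chebyshev estimate gives the result. ∎

**Proof of Theorem 4.1.** The existence argument for Theorem 3.4 applies unchanged to the maximum. Let $\rho$ be the minimum on the right. By (3.2), a minimizer gives a relative error of at most $\rho$ for every $r_0$.

Conversely, let $F\in\mathcal F_k$. By (2.2) and Lemma 2.1, its worst-case relative error equals $\|p_\theta(B_F)\|_2$ for some $\theta\in\Theta_\ell$. Theorem 3.3 with $W=I_n$ shows that this is at least $\rho$. ∎

**Proof of Theorem 4.2.** The equality follows from (3.2) and (3.6). For the inequality, we may assume $E^*_{k,\ell}>0$, so that $\mathcal E_\ell(F)>0$.

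Let $y$ be uniform on $[-1,1]^n$ and set $r=S\Lambda^{1/2}W^{1/2}y\in\mathcal R$. Let $(\chi_q,v_q)$ be orthonormal eigenpairs of $B_F$, and put $\omega_q=v_q^\top Wv_q$. Discard the indices with $\omega_q=0$, and set $g_q=v_q^\top W^{1/2}y/\sqrt{\omega_q}$. Then
$$e_\ell(F,r)=\min_{p\in\mathbb P_\ell(0)}\sum_q\omega_qg_q^2\,p(\chi_q)^2,\qquad\mathcal E_\ell(F)=\min_{p\in\mathbb P_\ell(0)}N(p),$$
where $N(p)=\sum_q\omega_qp(\chi_q)^2$.

Since $\mathcal E_\ell(F)>0$, there are more than $\ell$ distinct nodes $\chi_q$. So $N$ is positive definite on polynomials of degree at most $\ell$. Choose an $N$-orthonormal basis $P_0,\dots,P_\ell$ and set $\tau_q=\omega_q\sum_hP_h(\chi_q)^2$. Then $\sum_q\tau_q=\ell+1$, and the Cauchy–Schwarz inequality gives $\omega_qp(\chi_q)^2\le\tau_qN(p)$.

For $d>0$, we have $g_q^2\ge d^2-(d^2-g_q^2)_+$. Hence
$$\sum_q\omega_qg_q^2\,p(\chi_q)^2\ge Z\,N(p),\qquad Z=d^2-\sum_q\tau_q(d^2-g_q^2)_+.$$
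It follows that $e_\ell(F,r)\ge Z\,\mathcal E_\ell(F)$, trivially so if $Z<0$.

By Ball's theorem [1], hyperplane sections of a unit cube have volume at most $\sqrt2$. Each $g_q$ is the inner product of $y$ with a unit vector, so its density is at most $1/\sqrt2$. Therefore
$$\mathbb E\,Z\ge d^2-\frac{4(\ell+1)}{3\sqrt2}\,d^3.$$
The choice $d=1/(\sqrt2(\ell+1))$ gives $\mathbb E\,Z\ge1/(6(\ell+1)^2)$. Since $\mathcal E_\ell(F)\ge E^*_{k,\ell}$, the result follows. ∎

## Appendix B. Properties of polynomials with real roots

We use the following classical results [2, Chapter V]. By Löwner's theorem, a real function on an open interval is operator monotone if it continues analytically to a map of the upper half-plane $\mathbb C^+$ into itself. Furthermore:

- **(L1)** An operator monotone $\varphi$ on $(-1,1)$ has the form $\varphi(\xi)=\varphi(0)+\int\frac{\xi}{1-t\xi}\,d\sigma(t)$, with $\sigma$ a finite positive measure on $[-1,1]$.
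- **(L2)** A continuous operator monotone $\psi$ on $[0,\infty)$ is operator concave, and $[\psi(Y)]_T\preceq\psi(Y_T)$ for all $Y\succeq0$.
- **(L3)** For such $\psi$ and points $y_i>0$, the Loewner matrix $L$ of divided differences $\psi[y_i,y_h]$ is positive semidefinite. The derivative of $Y\mapsto\psi(Y)$ at $\operatorname{diag}(y_i)$ is $X\mapsto L\circ X$.

Part (b) below is known from the work of Uchiyama [19]. We prove both parts together using the classical conformal map onto a comb domain [8]. In this appendix, $\pi$ denotes the usual constant.

**Proposition B.1.** *Let $p$ be a real polynomial of degree $\ell\ge1$ with real roots $\theta_1\ge\dots\ge\theta_\ell$, and let $f=p^2$.*

*(a) Let $G$ be the open interval between two consecutive distinct roots, and let $f_G=\max_Gf$. There is an operator monotone bijection $\varphi:(-1,1)\to G$ such that $f(\varphi(\xi))=f_G(1-\xi^2)$.*

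*(b) The inverse $\psi:[0,\infty)\to[\theta_1,\infty)$ of $f|_{[\theta_1,\infty)}$ is continuous and operator monotone, and $\psi'>0$ on $(0,\infty)$.*

**Proof.** The function $f'/f=\sum_j2/(x-\theta_j)$ has negative derivative away from the roots. In case (a), $f$ therefore has a single critical point $\gamma\in G$, and $f''(\gamma)<0$. Hence
$$x\mapsto\operatorname{sign}(x-\gamma)\sqrt{1-f(x)/f_G}$$
is a real-analytic bijection from $G$ to $(-1,1)$ with positive derivative. Let $\varphi$ be its inverse. In case (b), put $G=(\theta_1,\infty)$, where $f'>0$, and let $\varphi=\psi|_{(0,\infty)}$.

Let $h$ be the holomorphic logarithm of $f$ on $(\mathbb C\setminus\mathbb R)\cup G$ that is real on $G$. On $\mathbb C^+$, the derivative $h'(z)=\sum_j2/(z-\theta_j)$ has negative imaginary part. Integrating along segments shows that $h$ is injective on $\mathbb C^+$.

The restriction $h|_{\mathbb C^+}$ extends continuously to every real $x$ that is not a root. There, $\operatorname{Im}h(x)$ equals $2\pi\,|\{j:\theta_j>x\}|$ plus a constant. It vanishes on $G$, so it is a nonzero multiple of $2\pi$ outside $G$.

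With $\operatorname{Log}$ the principal logarithm, define
$$\begin{aligned}\text{(a)}\quad&g(\xi)=\log f_G+\operatorname{Log}(1-\xi^2),&&\Omega=\{\zeta:|\operatorname{Im}\zeta|<\pi\}\setminus(-\infty,\log f_G],\\ \text{(b)}\quad&g(\xi)=\operatorname{Log}\xi,&&\Omega=\{\zeta:0<\operatorname{Im}\zeta<\pi\}.\end{aligned}$$
In both cases, $g$ maps $\mathbb C^+$ holomorphically into the connected open set $\Omega$. Moreover, $\Omega$ contains no boundary value $h(x)$ with $x$ real.

Since $\varphi$ is real-analytic and $\varphi'>0$, it extends to a small disc about each point of its interval and maps the upper half of that disc into $\mathbb C^+$. The identity $h\circ\varphi=g$ holds on the interval, hence on these discs. In particular, the open set $\Omega\cap h(\mathbb C^+)$ is nonempty.

This set is also closed in $\Omega$. Suppose that $h(z_m)\to\zeta\in\Omega$ with $z_m\in\mathbb C^+$. Since $\operatorname{Re}h=\log|f|$, the $z_m$ are bounded and stay away from the roots. A subsequence converges to a point $z$ with $h(z)=\zeta$. This point cannot be real, so $z\in\mathbb C^+$.

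By connectedness, $\Omega\subseteq h(\mathbb C^+)$. Thus $(h|_{\mathbb C^+})^{-1}\circ g$ maps $\mathbb C^+$ holomorphically into itself. By injectivity of $h$, it agrees with $\varphi$ on the upper half-discs. Löwner's theorem shows that $\varphi$ is operator monotone. In case (b), this extends to $[0,\infty)$ by continuity. ∎
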